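# Imitating a Stable Expert with Fewer Labels than One Demonstration

Claude

*Autonomous unpublished manuscript*

## Abstract

Horizon-independent guarantees for imitation learning count trajectories, yet labeling one trajectory of length $T$ takes $T$ calls to the expert. We ask how many calls are needed when the plant is known and the expert is a black box with an incrementally stable closed loop. We show that the answer is governed by the expert's *stability certificate*, with no parametric assumption on its policy. If the closed loop is nonexpansive in an unknown constant metric, then in fixed dimension and at fixed accuracy a learner can follow the expert for $T$ steps while calling it only $\mathrm{polylog}(T)$ times. It needs no prior data and no stability margin. For an expert with contraction rate $\rho$, we obtain $\mathrm{polylog}(1/(1-\rho))$ labels such that every stability-constrained interpolant tracks the expert from every initial condition for all time. We prove that $\Omega(\log T)$ calls are necessary, and that non-adaptive labeling needs a power of $T$. For state-dependent metrics whose certificate has $s\ge2$ derivatives, in dimension $p\ge3$, the cost is $T^{\Theta(\min\{1,p/s\})}$.

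## 1 Introduction

Imitation learning (IL) is often used to replace a controller that is expensive to evaluate. Each label may require the solution of an optimization problem, so the number of labels is a natural measure of cost. Tu, Robey, and Matni (2021) showed that if the expert and the learned policies are incrementally stable, then the number of *trajectories* needed for safe imitation does not depend on the horizon $T$.

However, the number of *labels* still does. Each trajectory carries $T$ of them, and the number of trajectories grows polynomially with the effective horizon $1/(1-\rho)$. This cost appears hard to avoid. A persistent one-step error of size $e$ can move the trajectory by $e\min\{T,1/(1-\rho)\}$. The usual remedies are to label whole trajectories or to approximate the expert to very high accuracy. For a general Lipschitz expert, both cost at least as much as running it once.

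In this paper we show that exponentially fewer labels suffice. Each transition of a stable expert imposes an inequality on every other transition. The expert may range over an infinite-dimensional class, but for common certificates these inequalities lie in a *finite-dimensional* space. A learner can learn to respect them, in an averaged sense, from few labels, and this is enough to follow the expert.

First, we present Certificate Voting Imitation Learning (CVILe, Algorithm 1). For constant metrics and fixed accuracy, it tracks the expert with $O((\log T)^{p+4})$ calls in state dimension $p$. We then show that its labels can be passed to any stability-constrained interpolation procedure, which yields a memoryless policy with a worst-case safety guarantee. We conclude with lower bounds and with state-dependent metrics. In particular, incremental stability alone is not enough: metrics arbitrarily close to the identity can force a power of $T$.

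### 1.1 Related Work

**Imitation Learning under Stability Assumptions.** Our plant model and stability notions are those of Tu et al. (2021), later extended by Tu et al. (2022) and Pfrommer et al. (2022). These works bound an imitation error through the complexity of a policy class, using fully labeled rollouts. Foster et al. (2024) prove horizon-independent bounds for log-loss behavior cloning, also counted in trajectories. Hertneck et al. (2018) transfer guarantees from a robust model-predictive controller by approximating it within a prescribed tolerance. Simchowitz et al. (2025) show that errors can compound exponentially when the plant is unknown. We use a known plant and adaptively chosen labels, and place no bound on the complexity of the policy class.

**Imitation with State-Wise Labels.** SafeDAgger (Zhang and Cho, 2017) learns when to call the expert. Sekhari et al. (2023) bound the number of calls for finite action sets in terms of margins and an eluder dimension. Li and Zhang (2025) obtain suboptimality $O(\mu T\log|\Pi|/n)$ from $n$ state-wise labels, for a finite class $\Pi$ and recovery cost $\mu$. These bounds depend on the complexity of a class that contains the expert. At accuracy $1/T$, the metric entropy of our class is a power of $T$.

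**Query Complexity of Contractions.** The *fixed point* of a Euclidean contraction can be found with a number of evaluations logarithmic in $1/(1-\rho)$ (Huang et al., 1999); see Chen et al. (2026) for other norms. Here the fixed point is known, and the task is to reproduce the transient. Quantum fast-forwarding (Atia and Aharonov, 2017; Li and An, 2026) also aims at costs sublinear in time, for linear or weakly nonlinear equations. We know of no earlier polylogarithmic bound for trajectories of general black-box nonexpansive maps.

**Tools.** Our voting rule adapts weighted majority (Littlestone and Warmuth, 1994) with abstention (Sayedi et al., 2010; Gangrade et al., 2021). Lemma A.1 is a version of the known bound on sums of online $\ell_1$ sensitivities (Braverman et al., 2020; Woodruff and Yasuda, 2023). Testing a trajectory against all transitions of a dissipative system, and comparing two trajectories over two time indices, come from nonlinear semigroup theory (Crandall and Liggett, 1971; Bénilan, 1972). Recurrence of nonexpansive orbits is also classical (Dafermos and Slemrod, 1973).

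## 2 Problem Formulation

The plant is
$$x_{t+1}=f(x_t)+g(x_t)u_t,\qquad x_t\in\mathbb R^p,\quad u_t\in\mathbb R^q, \tag{2.1}$$
with $f$ and $g$ known. We write $\varphi_t^\pi(\xi)$ for the state at time $t$ under a policy $\pi$ started at $\xi$. The expert $\pi_\star$ is unknown, and $F:=f+g\pi_\star$ is its closed loop. A *call* at $x$ returns $\pi_\star(x)$ exactly.

We are given a compact set $\Omega\ni0$ with $F(\Omega)\subseteq\Omega$. When $f$, $g$ and $\pi_\star$ are bounded, as in Tu et al. (2021), a large ball has this property. We rescale so that $\operatorname{diam}\Omega\le1$.

A learner drives (2.1) from $y_0=\xi\in\Omega$ through states $y_1,\dots,y_T$. It *$\varepsilon$-tracks* the expert if
$$\max_{0\le t\le T}\|y_t-\varphi_t^{\pi_\star}(\xi)\|\le\varepsilon .$$
Our goal is to do this with few calls. Throughout, $T\ge2$, $\varepsilon\in(0,1)$, and $a_-:=\max\{-a,0\}$.

### 2.1 Incremental Stability Certificates

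Following Tu et al. (2021), a map $G$ is $(\beta,\rho,\gamma)$-E-$\delta$ISS if solutions of $x_{t+1}=G(x_t)+v_t$ and $y_{t+1}=G(y_t)$ satisfy
$$\|x_t-y_t\|\le\beta\rho^t\|x_0-y_0\|+\gamma\sum_{k<t}\rho^{t-1-k}\|v_k\|.$$
We work with the Lyapunov functions behind such bounds (Angeli, 2002).

**Definition 2.1.** *Let $\mathcal H$ be an $r$-dimensional space of bounded real functions on $\Omega$, and let $\beta\ge1$ and $\tau\ge0$. A map $G:\Omega\to\Omega$ is $(\beta,\mathcal H,\tau)$-certified if there is a function $V:\Omega^2\to[0,\infty)$ such that, for all $x,y\in\Omega$:*

*(i) $V(G(x),G(y))\le V(x,y)$;*

*(ii) $V(x,x)=0$, $V(x,y)\ge\beta^{-2}\|x-y\|^2$, and $\sqrt{V(\cdot,y)}$ is $1$-Lipschitz;*

*(iii) $V(x,\cdot)$ is within $\tau$ of some element of $\mathcal H$ in the supremum norm.*

The learner knows $\beta$ and $\mathcal H$, but not $V$. Conditions (i) and (ii) imply
$$V(x,y)\le\|x-y\|^2\le1,\qquad \|G^t(x)-G^t(y)\|\le\beta\|x-y\|. \tag{2.2}$$
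Every $(\beta,\rho,\gamma)$-E-$\delta$ISS map that preserves $\Omega$ satisfies (i) and (ii), with $V(x,y)=\beta^{-2}\sup_{t\ge0}\|G^t(x)-G^t(y)\|^2$. The additional assumption is therefore (iii).

**Example 2.2 (Constant metrics).** Suppose $G$ is nonexpansive in the norm defined by an unknown matrix $M$ with $\mu I\preceq M\preceq LI$. Take $V(x,y)=(x-y)^{\mathsf T}M(x-y)/L$. Then $G$ is $(\sqrt{L/\mu},\mathcal H,0)$-certified, where $\mathcal H$ consists of the polynomials of degree at most two and $r=\binom{p+2}{2}$. The map $G$ need not be smooth. Polynomial certificates of any fixed degree are covered in the same way.

## 3 Certificate Voting Imitation Learning

Fix $x\in\Omega$. By condition (i), every expert transition $y\mapsto y'=F(y)$ satisfies
$$V(x,y)-V(F(x),y')\ge0. \tag{3.1}$$
CVILe maintains weights on all candidates for such an inequality. It acts alone when it can find a transition that few candidates reject.

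A *test* is a pair $w=(a,b)\in\mathcal H^2$. We set
$$w(y,y'):=a(y)-b(y'),\qquad \|w\|_0:=\|a\|_\infty+\|b\|_\infty .$$
The test *objects* to $(y,y')$ if $w(y,y')<-3\tau$. Given the learner's history, define
$$\|w\|_t:=\|w\|_0+\sum_{i<t}|w(y_i,y_{i+1})|,\qquad \sigma_t(y'):=\max_{w\ne0}\frac{|w(y_t,y')|}{\|w\|_t}\in[0,1].$$
The quantity $\sigma_t(y')$ measures how unusual a proposed transition is relative to the past.

For a covering parameter $N\ge1$, let
$$J=\lceil\log_2(T+1)\rceil,\quad \delta=\frac{\varepsilon}{3\beta^2J},\quad \eta=\frac{\delta^2}{76N},\quad \tau=\frac\eta T,\quad \Lambda=8r\log\Big(1+\frac8\tau\Big),\quad \theta=\frac{\eta}{2\Lambda}. \tag{3.2}$$

---

**Algorithm 1** Certificate Voting Imitation Learning (CVILe)

**Input:** initial state $y_0=\xi$, space $\mathcal H$, and the parameters (3.2).

1. Let $\mathcal W$ be a maximal $\tau$-separated subset of $\{w:\|w\|_0\le4\}$ in the norm $\|\cdot\|_0$. Give each test in $\mathcal W$ weight $1$.
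2. For $t=0,\dots,T-1$, call an input $u$ *acceptable* if $y'=f(y_t)+g(y_t)u$ lies in $\Omega$, $\sigma_t(y')\le\theta$, and the tests objecting to $(y_t,y')$ carry at most a fraction $\theta$ of the total weight.
   - If some input is acceptable, apply one. Multiply the weight of each test objecting to $(y_t,y_{t+1})$ by $1+\sigma_t(y_{t+1})/\theta$.
   - Otherwise, call the expert and apply $\pi_\star(y_t)$. Set the weight of each test objecting to $(y_t,y_{t+1})$ to zero.

---

Thus a test gains weight when the learner overrules it, and is removed when the expert violates it.

**Theorem 3.1.** *Let $F$ be $(\beta,\mathcal H,\tau)$-certified, with parameters as in (3.2). Then the following hold.*

*(a) Algorithm 1 calls the expert at most*
$$Q:=\frac{4\Lambda^2}{\eta}=O\Big(\frac{r^2N}{\delta^2}\log^2\frac{TN}{\delta}\Big) \tag{3.3}$$
*times, where the implied constant is absolute.*

*(b) Let $G$ be any $(\beta,\mathcal H,\tau)$-certified map that agrees with $F$ at the states where the expert was called. If $\{G^t(\xi)\}_{t=0}^T$ can be covered by at most $N$ sets of diameter at most $\delta$, then*
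$$\max_{0\le t\le T}\|y_t-G^t(\xi)\|\le\varepsilon .$$

The proof is in Appendix A. The covering condition always holds for $N=(5/\delta)^p$. With this choice and $G=F$, for fixed $p$ and $\beta$, CVILe $\varepsilon$-tracks the expert using
$$O\Big(r^2\Big(\frac{\log T}{\varepsilon}\Big)^{p+2}\log^2\frac T\varepsilon\Big) \tag{3.4}$$
calls. The guarantee is deterministic. It requires neither controllability nor strict contraction.

**Low-dimensional trajectories.** Only the expert's own trajectory has to be covered. If it has length at most $\ell$, we may take $N=1+\ell/\delta$. For constant metrics, (3.3) is then polynomial in $p$, $\beta$, $\ell$, $1/\varepsilon$ and $\log T$.

**Running without a horizon.** Suppose $F$ is $(\beta,\mathcal H,0)$-certified. Restart CVILe from its current state on consecutive blocks of length $2^i$, $i\ge1$, with accuracies $\varepsilon_i=\varepsilon/(2\beta i^2)$. By (2.2), the error never exceeds $\beta\sum_i\varepsilon_i<\varepsilon$. For fixed $p,\beta,r,\varepsilon$, summing (3.4) shows that the learner follows the expert forever and makes $O((\log t)^{3p+9})$ calls by time $t$.

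### 3.1 Safety of the Learned Policy

Part (b) applies to every certified map that fits the labels, even one with a different certificate. Hence CVILe can also serve as a method of data collection for a memoryless policy.

**Proposition 3.2.** *Let $F$ be $(\beta,\mathcal H,\tau)$-certified, with $N=(5/\delta)^p$ in (3.2), and let $X\subseteq\Omega$. Run CVILe from each point of a maximal $(\varepsilon/\beta)$-separated subset of $X$. Let $S$ be the set of states where the expert was called. Then $|S|\le(3\beta/\varepsilon)^pQ$. Every policy $\hat\pi$ that agrees with $\pi_\star$ on $S$ and has a $(\beta,\mathcal H,\tau)$-certified closed loop satisfies*
$$\sup_{\xi\in X}\|\varphi_t^{\hat\pi}(\xi)-\varphi_t^{\pi_\star}(\xi)\|\le4\varepsilon,\qquad 0\le t\le T. \tag{3.5}$$
*If both closed loops are also $(\beta,\rho,\gamma)$-E-$\delta$ISS and fix the origin, and $T\ge\log(\beta/\varepsilon)/(1-\rho)$, then (3.5) holds for all $t\ge0$.*

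*Proof.* A volume comparison bounds the size of the separated set by $(3\beta/\varepsilon)^p$. Given $\xi\in X$, choose a point $\xi'$ of this set within $\varepsilon/\beta$ of $\xi$. By Theorem 3.1(b), the trajectories of $\hat\pi$ and $\pi_\star$ from $\xi'$ both stay within $\varepsilon$ of the same run of CVILe. By (2.2), replacing $\xi'$ by $\xi$ moves each by at most $\varepsilon$. This proves (3.5). Under the last hypothesis, both states have norm at most $\beta\rho^t\le\varepsilon$ for $t\ge T$. $\square$

The interpolation problem is always feasible, since the expert solves it. For constant metrics and fixed $p,\beta,\varepsilon$, infinite-horizon imitation therefore takes
$$O\Big(\log^{p+4}\frac{2}{1-\rho}\Big)$$
labels. By comparison, labeling full trajectories from a net takes on the order of $(1-\rho)^{-1}$ labels, and uniform approximation on a grid takes on the order of $(1-\rho)^{-p}$.

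Now consider a safety constraint $h(x_0,x_1,\dots)\le0$ that is $L_h$-Lipschitz in the norm $\sup_t\|x_t\|$, as pointwise state constraints are. Suppose the expert satisfies it with margin $\gamma_h$ from every $\xi\in X$. With $\varepsilon\le\gamma_h/(4L_h)$, the learned policy also satisfies it from every $\xi\in X$.

### 3.2 The Necessity of Adaptive Labels

We state lower bounds for an easier task than tracking. An algorithm *$\varepsilon$-predicts* a class of experts if, given $\xi$ and $T$, it outputs a point within $\varepsilon$ of $F^T(\xi)$ with probability at least $2/3$ for every expert in the class. It may be randomized and may call the expert at arbitrary states. All our lower bounds use the plant $x_{t+1}=u_t$ and the ball $\Omega$ of radius $1/2$ about the origin.

**Theorem 3.3.** *Let $p\ge2$. Consider the experts with $F(0)=0$ that are $(1-\frac1{2T})$-Lipschitz in the Euclidean norm.*

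*(a) For large $T$, $\frac1{20}$-prediction requires $\Omega(\log T)$ calls. If the calls are chosen before any label is seen, it requires $\Omega(T^{1/6})$.*

*(b) For small $\varepsilon$ and $T\ge T_0(p,\varepsilon)$, $\varepsilon$-prediction requires at least $c_p\,\varepsilon^{-\lfloor p/2\rfloor/2}$ calls, where $c_p>0$.*

The proof is in Appendix B. Thus the number of labels cannot be independent of the horizon, and adaptivity reduces it exponentially. Part (b) shows that the exponent of $1/\varepsilon$ in (3.4) must grow linearly in $p$, even for one trajectory.

## 4 State-Dependent Contraction Metrics

Tu et al. (2021) enforce stability by searching for a state-dependent contraction metric (Lohmiller and Slotine, 1998). We next show how the smoothness of the resulting certificate controls the number of labels.

**Definition 4.1.** *The class $\mathcal C(s,K,\beta)$ consists of the maps $G:\Omega\to\Omega$ that have a function $V$ satisfying Definition 2.1(i)–(ii), such that each $V(x,\cdot)$ extends to $[-1,1]^p$ with $C^s$ norm at most $K$.*

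**Proposition 4.2.** *Let $M$ be a $C^\infty$ metric on $\mathbb R^p$ with $\mu I\preceq M(x)\preceq LI$, where $\mu>0$. There are constants $\beta,K_1,K_2,\dots$, depending only on $M$, with the following property. If $F$ is $C^1$, $F(\Omega)\subseteq\Omega$, and*
$$DF(x)^{\mathsf T}M(F(x))DF(x)\preceq M(x)\quad\text{for all }x\in\mathbb R^p,$$
*then $F\in\mathcal C(s,K_s,\beta)$ for every $s$.*

*Proof.* The map $F$ is nonexpansive for the geodesic distance $d_M$. The function $d_M^2$ is smooth near the diagonal, so for some $r_0>0$ it is smooth at all pairs in $[-2,2]^p$ with $d_M<2r_0$. Choose a smooth nondecreasing $1$-Lipschitz function $\chi$ that equals the identity on $[0,r_0/2]$ and is constant on $[r_0,\infty)$.

Then $V=\chi(d_M)^2/L$ is smooth on $[-1,1]^{2p}$ and satisfies (i). Its square root is $1$-Lipschitz in each argument. On $\Omega^2$ we have $\chi(d_M(x,y))\ge\min\{\sqrt\mu,r_0/2\}\|x-y\|$, which gives (ii). $\square$

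**Theorem 4.3.** *Let $s\ge2$ be an integer.*

*(a) For fixed $p,s,K,\beta,\varepsilon$, CVILe $\varepsilon$-tracks every expert with $F\in\mathcal C(s,K,\beta)$ using $T^{2p/s}\,\mathrm{polylog}(T)$ calls.*

*(b) Let $p\ge3$ and $m=\lfloor(p-1)/2\rfloor$. There are $K,\varepsilon,c>0$, depending only on $p$ and $s$, such that for large $T$, $\varepsilon$-prediction over $\mathcal C(s,K,2)$ requires at least $c\,T^{m/(m+s)}$ calls. This holds even among bounded Lipschitz experts that fix the origin and are $(2,1-\frac1{2T},2)$-E-$\delta$ISS.*

*Proof of (a).* The multivariate Jackson theorem (Schultz, 1969) states that any $v\in C^s([-1,1]^p)$ is uniformly within $C_{p,s}k^{-s}\|v\|_{C^s}$ of a polynomial of degree at most $k$ in each variable. Let $\mathcal H$ be the space of these polynomials, with $k=\lceil(C_{p,s}K/\tau)^{1/s}\rceil$. The parameter $\tau$ in (3.2) does not depend on $r$, and $1/\tau=T\,\mathrm{polylog}(T)$. Hence $r\le T^{p/s}\,\mathrm{polylog}(T)$, and (3.4) applies. $\square$

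Part (b) is proved in Appendix B. Since $T$ calls always suffice, the optimal exponent of $T$ lies between $m/(m+s)$ and $\min\{1,2p/s\}$. These differ by a factor of at most $16$. By Proposition 4.2, the experts that contract in any one fixed smooth metric can be tracked with $T^{o(1)}$ calls, uniformly in their contraction rate.

## 5 Conclusion and Future Work

We showed that an incrementally stable expert can be imitated with far fewer labels than one demonstration contains. The number of labels is polylogarithmic in the horizon for constant metrics and polynomial certificates. For certificates of finite smoothness it is a power of the horizon, whose exponent we determined up to a constant factor.

Several questions remain. We have not determined the optimal power of $\log T$ or the exact exponent in Theorem 4.3. Our bounds count calls only: CVILe stores $(1/\tau)^{O(r)}$ weights and searches over inputs, so a practical version needs further ideas. Finally, we assumed exact labels and a plant without disturbances, and our results do not address noise.

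## A Proof of Theorem 3.1

We abbreviate $\sigma_t:=\sigma_t(y_{t+1})$ and $w[t]:=w(y_t,y_{t+1})$. Note that $\eta\le1/4$ and $\tau T=\eta$.

### A.1 Preliminary Results

The first lemma shows that no trajectory contains many unusual transitions.

**Lemma A.1.** *For any sequence $y_0,\dots,y_T\in\Omega$, we have $\sum_{t<T}\sigma_t\le6r\log(1+T)$.*

*Proof.* Identify $\mathcal H^2$ with $\mathbb R^{2r}$ and set $\Psi_t=\int e^{-\|w\|_t}dw$. If $w$ is drawn with density $e^{-\|w\|_t}/\Psi_t$, then
$$\Psi_{t+1}/\Psi_t=\mathbb E\,e^{-|w[t]|}.$$

Suppose $\sigma_t>0$, and choose $v$ with $\|v\|_t=1$ and $v[t]=\sigma_t$. On each line $\{w_0+zv:z\in\mathbb R\}$, the conditional density $\phi$ of $z$ has a $1$-Lipschitz logarithm. Therefore, for every $z$,
$$1=\int\phi\ge\phi(z)\int e^{-|z'-z|}dz'=2\phi(z).$$
Along such a line, $w[t]$ is affine in $z$ with slope $\sigma_t$. It follows that $w[t]$ has a density bounded by $1/(2\sigma_t)$. Among such densities, $\mathbb E\,e^{-|w[t]|}$ is largest for the uniform density on $[-\sigma_t,\sigma_t]$. Since $\sigma_t\le1$,
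$$\frac{\Psi_{t+1}}{\Psi_t}\le\frac{1-e^{-\sigma_t}}{\sigma_t}\le1-\frac{\sigma_t}3\le e^{-\sigma_t/3}.$$
The resulting bound also holds when $\sigma_t=0$.

Finally, $\|w\|_T\le(1+T)\|w\|_0$ gives $\Psi_T\ge(1+T)^{-2r}\Psi_0$. Taking logarithms proves the claim. $\square$

Call a test in $\mathcal W$ a *survivor* if it objects to no transition at which the expert was called. For a map $G$ with certificate $V$, define
$$d_x(y,y'):=V(x,y)-V(G(x),y'),\qquad d_x[t]:=d_x(y_t,y_{t+1}).$$

**Lemma A.2.** *Let $G$ be $(\beta,\mathcal H,\tau)$-certified and agree with $F$ at the called states. For every $x\in\Omega$ there is a survivor $w$ with $|w-d_x|\le3\tau$ on $\Omega^2$.*

*Proof.* Choose $a,b\in\mathcal H$ within $\tau$ of $V(x,\cdot)$ and $V(G(x),\cdot)$, respectively. By (2.2), $\|(a,b)\|_0\le2+2\tau\le4$. Some $w\in\mathcal W$ is within $\tau$ of $(a,b)$, and then $|w-d_x|\le3\tau$.

If the expert was called at time $t$, then $y_{t+1}=F(y_t)=G(y_t)$. Definition 2.1(i) gives $d_x[t]\ge0$, so $w[t]\ge-3\tau$. $\square$

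Taking $G=F$ shows that survivors exist.

**Lemma A.3.** *Algorithm 1 makes at most $4\Lambda^2/\eta$ calls. Moreover, every survivor $w$ satisfies*
$$\sum_{t:\ w[t]<-3\tau}\sigma_t\le\eta. \tag{A.1}$$

*Proof.* A volume comparison gives $|\mathcal W|\le(1+8/\tau)^{2r}$. Together with Lemma A.1 and $T\le1/\tau$, this yields
$$\log|\mathcal W|+\sum_{t<T}\sigma_t\le\Lambda .$$

Let $Z_t$ be the total weight before step $t$. A step without a call has $Z_{t+1}\le(1+\sigma_t)Z_t$. A step with a call has $Z_{t+1}\le Z_t$.

At a call, the expert's input is not acceptable, although it leads into $\Omega$. Hence either $\sigma_t>\theta$ or $Z_{t+1}\le(1-\theta)Z_t$. There are at most $\Lambda/\theta$ calls with $\sigma_t>\theta$. If $n$ counts the remaining calls, then
$$\log Z_T\le\Lambda-\theta n .$$

A survivor objects only at steps without a call, where $\sigma_t\le\theta$. Its final weight is the product of $1+\sigma_t/\theta$ over the steps at which it objects. Since $1+z\ge2^z$ on $[0,1]$,
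$$0\le\frac{\log2}{\theta}\sum_{t:\ w[t]<-3\tau}\sigma_t\le\log Z_T\le\Lambda-\theta n .$$
Thus $n\le\Lambda/\theta$, and the number of calls is at most $2\Lambda/\theta=4\Lambda^2/\eta$. The same display bounds the sum in (A.1) by $\theta\Lambda/\log2\le\eta$. $\square$

We now show that the learner's violations of (3.1) are small relative to its total slack.

**Lemma A.4.** *Let $G$ be as in Lemma A.2. For every $x\in\Omega$ and $n\le T$,*
$$\sum_{t<n}(d_x[t])_-\le2\eta\Big(11+\sum_{t<n}d_x[t]\Big). \tag{A.2}$$

*Proof.* Take the survivor $w$ of Lemma A.2. If $w$ does not object at time $t$, then $(w[t])_-\le3\tau$. If it objects at time $t<n$, then $(w[t])_-\le\sigma_t\|w\|_t\le\sigma_t\|w\|_n$. By (A.1),
$$\sum_{t<n}(w[t])_-\le3\eta+\eta\|w\|_n .$$
Since $|w-d_x|\le3\tau$, we have $\|w\|_n\le4+3\eta+\sum_{t<n}|d_x[t]|$, and
$$\sum_{t<n}(d_x[t])_-\le6\eta+\eta\|w\|_n\le11\eta+\eta\sum_{t<n}|d_x[t]| .$$
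Substitute $|z|=z+2z_-$, rearrange, and use $1-2\eta\ge1/2$. $\square$

### A.2 Proof of Theorem 3.1

Part (a) is contained in Lemma A.3. For part (b), let $x_s=G^s(\xi)$ for all $s\ge0$, and let
$$D_t:=\sqrt{V(x_t,y_t)},\qquad t_j:=2^j-1 .$$
Lemma A.4 concerns a fixed point $x$, whereas $x_t$ moves. We bridge this gap by averaging over time shifts of the trajectory $(x_s)$. Fix $0\le j<J$, so that $t_j<T$, and put $n=\min\{t_{j+1},T\}$.

**Many shifts stay close.** At least $2^j/N$ of the points $x_0,\dots,x_{t_j}$ lie in one set of diameter at most $\delta$. Let their times be $s_1<s_2<\cdots$, and set $\mathcal K=\{s_i-s_1\}_i$. Then $\mathcal K\subseteq\{0,\dots,t_j\}$ and $|\mathcal K|\ge2^j/N$. Applying (2.2) to $x_{s_1}$ and $x_{s_i}$ gives
$$\|x_{t+k}-x_t\|\le\beta\delta\qquad\text{for all }k\in\mathcal K,\ t\ge t_j. \tag{A.3}$$

**Some shift has few violations.** Define
$$d(s,t):=d_{x_s}[t]=V(x_s,y_t)-V(x_{s+1},y_{t+1})$$
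on the rectangle $0\le s<3\cdot2^j$, $0\le t<n$. The rectangle meets at most $5\cdot2^j$ diagonals $s-t=\text{const}$. On each diagonal the sum of $d(s,t)$ telescopes and is at most $1$. Summing (A.2) over $x=x_s$ therefore gives
$$\sum_{s,t}d(s,t)_-\le2\eta\,(33+5)\,2^j=\frac{\delta^22^j}{N}.$$
For $k\in\mathcal K$, the sets $\{(t+k,t):0\le t<n\}$ are disjoint and lie in the rectangle. Hence some $k\in\mathcal K$ satisfies $\sum_{t<n}d(t+k,t)_-\le\delta^2$. For this $k$,
$$V(x_{t+k},y_t)\le V(x_{t_j+k},y_{t_j})+\delta^2,\qquad t_j\le t\le n. \tag{A.4}$$

**Final bound.** Take square roots in (A.4). Use (A.3) at times $t$ and $t_j$, together with the Lipschitz property of $\sqrt V$. This yields
$$D_t\le D_{t_j}+2\beta\delta+\delta\le D_{t_j}+3\beta\delta,\qquad t_j\le t\le n .$$
Since $D_0=0$ and $t_J\ge T$, induction on $j$ gives $D_t\le3\beta\delta J$ for all $t\le T$. Thus $\|x_t-y_t\|\le\beta D_t\le\varepsilon$. $\square$

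## B Proofs of the Lower Bounds

For the plant $x_{t+1}=u_t$, the expert equals its closed loop. We define each expert on $\Omega$ and extend it to $\mathbb R^p$ by first projecting onto $\Omega$. Calls outside $\Omega$ then give no additional information. The extension is bounded, and it preserves any bound $\operatorname{Lip}(F^t)\le\beta\rho^t$. Such a bound implies $(\beta,\rho,\beta)$-E-$\delta$ISS, by removing the disturbances one at a time.

### B.1 Proof of Theorem 3.3(a)

It suffices to treat $p=2$, since other coordinates can be mapped to zero. Let $k$ be the largest integer with $8^k\le\sqrt T/4$. Draw independent uniform bits $b_1,\dots,b_{k+1}\in\{0,1\}$.

**Construction.** Set $I_0=[1,2]$. Given $I_j$ with midpoint $c_j$, for $j<k$, let $I_{j+1}$ be $[c_j-8^{-j-1},c_j]$ or $[c_j,c_j+8^{-j-1}]$ according to $b_{j+1}$.

Define $\phi$ on $(-\pi,\pi]$ as follows. It equals $c_0$ outside $I_0$, equals $c_j$ at both endpoints of $I_j$, and is affine between consecutive endpoints. In particular, $\phi=c_k$ on $I_k$. Its slopes are at most $(1/16)/(3/8)=1/6$ in absolute value. Let
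$$\lambda(\alpha)=1-\frac{1+b_{k+1}\max\{0,\,1-2\cdot8^k|\alpha-c_k|\}}{T},$$
so that $|\lambda'|\le1/(2\sqrt T)$. In polar coordinates, define
$$F(\varrho,\alpha)=(\lambda(\alpha)\varrho,\ \phi(\alpha)).$$

In orthonormal polar frames, the Jacobian sends $(v_1,v_2)$ to $(\lambda v_1+\lambda'v_2,\lambda\phi'v_2)$. For $T\ge4$, the squared norm of this vector is at most
$$(1+1/T)\lambda^2v_1^2+\big((1+T)\lambda'^2+1/36\big)v_2^2\le(1-1/T)\|v\|^2 .$$
The map is continuous and piecewise smooth, so it is $(1-\frac1{2T})$-Lipschitz.

**Prediction determines the last bit.** Start at radius $1/2$ and angle $0$. Since $\phi$ is a $1/6$-contraction fixing $c_k$, the angle enters $I_k$ within $O(\log T)$ steps and equals $c_k$ thereafter. Thus
$$\|F^T(\xi)\|=\tfrac12e^{-1-b_{k+1}}+o(1),$$
uniformly in the bits. As $\frac12(e^{-1}-e^{-2})>\frac1{10}$, a successful prediction determines $b_{k+1}$ for large $T$.

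**Each call reveals few bits.** For a call at angle $\alpha$, let $j(\alpha)$ be the least $j\le k$ with $\alpha\notin\operatorname{int}I_j$, or $k+1$ if there is none. The answer depends only on $b_1,\dots,b_{j(\alpha)}$, and we reveal these bits to the algorithm. The index $j(\alpha)$ is a stopping time for the bit sequence, so the unrevealed bits remain independent and uniform.

Suppose $i$ bits are already known. More than $l$ new bits are revealed only if $\alpha\in\operatorname{int}I_{i+l}$, which has conditional probability at most $2^{-l}$. A call therefore reveals at most two new bits in expectation. By Markov's inequality, $Q$ calls reveal $b_{k+1}$ with probability at most $2Q/(k+1)$. The success probability is then at most $\frac12+Q/(k+1)$, which forces $Q\ge(k+1)/6=\Omega(\log T)$.

A call fixed in advance has its angle in $\operatorname{int}I_k$ with probability at most $2^{-k}$. For non-adaptive algorithms, the same reasoning gives $Q\ge2^k/3=\Omega(T^{1/6})$. $\square$

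### B.2 Preliminary Results

The remaining two bounds hide a small perturbation along a long periodic rotation.

**Lemma B.1.** *Let $F_\emptyset,F_0,\dots,F_{n-1}$ be experts with $\|F_j^T(\xi)-F_\emptyset^T(\xi)\|>2\varepsilon$ for every $j$. Suppose that at each state, at most $D$ of the $F_j$ differ from $F_\emptyset$. Then $\varepsilon$-prediction requires at least $n/(3D)$ calls.*

*Proof.* Fix the algorithm's randomness and run it on $F_\emptyset$. If it makes at most $Q$ calls, then all but $DQ$ of the $F_j$ produce the same transcript and the same output. That output cannot be correct for both $F_\emptyset$ and $F_j$. Averaging over $j$ and the randomness gives $\frac23+\frac23\le1+DQ/n$. $\square$

For integers $m\ge1$ and $\ell\ge3$, Bertrand's postulate provides distinct primes $n_1,\dots,n_m\in(\ell,2^m\ell]$. Let $R$ act on $\mathbb C^m$ by rotating coordinate $i$ through the angle $2\pi/n_i$. Its order $n=\prod_in_i$ satisfies
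$$\ell^m\le n\le2^{m^2}\ell^m .$$
By the Chinese remainder theorem, $R^0,\dots,R^{n-1}$ run through all combinations of the coordinate rotations. We write $\lambda=1-1/T$, so that $\lambda^t\ge1/4$ for $t\le T$.

### B.3 Proof of Theorem 3.3(b)

Let $m=\lfloor p/2\rfloor$. If $p$ is odd, let $R$ fix the last coordinate. Take $\xi\in\mathbb C^m$ with all coordinates equal to $1/(2\sqrt m)$. The points $\xi_j=R^j\xi$, $0\le j<n$, have norm $1/2$ and are $c/\ell$-separated, for some $c=c(p)>0$.

Choose $\ell=\lfloor c/(8\sqrt\varepsilon)\rfloor$ and $T\ge n/\varepsilon$. The caps
$$C_j=\{x\in\Omega:2\langle x,\xi_j\rangle>\tfrac12-16\varepsilon\}$$
are disjoint, because $x\in C_j$ implies $\|x-\xi_j\|^2<16\varepsilon$. Let $P_j$ be the projection onto the half-space $\{x:2\langle x,\xi_j\rangle\le\frac12-16\varepsilon\}$, and set
$$F_\emptyset=\lambda R,\qquad F_j=\lambda RP_j .$$
These maps are $\lambda$-Lipschitz and fix the origin. On $\Omega$, the map $F_j$ differs from $F_\emptyset$ only in $C_j$.

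For $t<n$ we have $\lambda^t\ge1-\varepsilon$, so $\lambda^t\xi_t\in C_t$. The trajectories of $F_j$ and $F_\emptyset$ from $\xi$ therefore agree up to time $j$. At that time, $P_j$ reduces the norm by at least $15\varepsilon$. Hence the final norms differ by at least $15\varepsilon\lambda^{T-j}>2\varepsilon$. Lemma B.1 with $D=1$ gives the bound $n/3\ge\ell^m/3\ge c_p\,\varepsilon^{-m/2}$. $\square$

### B.4 Proof of Theorem 4.3(b)

Write the state as $(z,v)\in\mathbb C^m\times\mathbb R^{p-2m}$, and take $\ell=\lfloor T^{1/(m+s)}\rfloor$. For large $T$ we have $n\le T$. Below, $C$ depends only on $p$ and $s$, and $\kappa>0$ is a sufficiently small constant.

**Construction.** Let $b=1/(4\sqrt m)$. Choose a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,b/8]$ and equals $1$ on $[b/4,\infty)$. Choose a smooth $\phi\ge0$ supported in $[-1,1]$ whose integer translates sum to $1$. With $\arg z_i\in(-\pi,\pi]$, set
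$$a_0(z)=\frac{\kappa n}{T}\prod_{i=1}^m\chi(|z_i|)\,\phi\Big(\frac{n_i\arg z_i}{2\pi}\Big),\qquad a_j=a_0\circ R^j .$$
At each point at most $2^m$ of $a_0,\dots,a_{n-1}$ are nonzero. Moreover,
$$\|a_j\|_{C^s}\le\frac{C\kappa n\ell^s}{T}\le C\kappa,\qquad \bar a:=\frac1n\sum_{j<n}a_j=\frac\kappa T\prod_i\chi(|z_i|).$$
Define
$$F_\emptyset(z,v)=(\lambda Rz,\lambda v),\qquad F_j(z,v)=(\lambda Rz,\lambda e^{-a_j(z)}v).$$
These maps preserve $\Omega$ and fix the origin.

**The certificate.** The map $F_\emptyset$ is a Euclidean contraction. Each $F_j$ is conjugate to $F_0$ by a rotation, so it suffices to treat $F_0$. Let
$$\psi=\sum_{j=0}^{n-1}\Big(1-\frac{j+1}{n}\Big)a_j .$$
Direct summation gives $\psi-\psi\circ R=a_0-\bar a$. The supports of the $a_j$ have bounded overlap, so $\|\psi\|_{C^s}\le C\kappa$.

Set $H(z,v)=(z,e^{-\psi(z)}v)$. Then
$$H\circ F_0\circ H^{-1}(z,v)=(\lambda Rz,\ \lambda e^{\zeta(z)}v),\qquad \zeta(z)=-\bar a(z)+\psi(Rz)-\psi(\lambda Rz).$$
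Since $s\ge2$ and $1-\lambda=1/T$, the $C^1$ norm of $\zeta$ on the unit ball is at most $C\kappa/T$. For small $\kappa$, the conjugated map therefore has Jacobian norm at most $\lambda+C\kappa/T\le1-\frac1{2T}$ on that ball.

Also, $\|DH-I\|\le C\kappa\le1/3$ on $\Omega$, and $H(\Omega)$ lies in the unit ball. It follows that
$$V(x,y)=\tfrac9{16}\|H(x)-H(y)\|^2$$
satisfies Definition 2.1(i)–(ii) with $\beta=2$, and that $\operatorname{Lip}(F_0^t)\le2(1-\frac1{2T})^t$. The $C^s$ norm of $V(x,\cdot)$ on $[-1,1]^p$ is bounded by a constant $K(p,s)$, also after rotation. The corresponding contraction metric $DH^{\mathsf T}DH$ is within $C\kappa$ of the identity on $\Omega$.

**Final bound.** Start from $z=(b,\dots,b)$ and $\|v\|=1/4$. Up to time $T$, all factors $\chi$ equal $1$. Over any $n$ consecutive steps, the values of $a_j$ therefore sum to $\kappa n/T$. Over $T$ steps they sum to at least $\lfloor T/n\rfloor\kappa n/T\ge\kappa/2$. Thus
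$$\|F_j^T(\xi)-F_\emptyset^T(\xi)\|\ge\tfrac1{16}\big(1-e^{-\kappa/2}\big)=:3\varepsilon .$$
Lemma B.1 with $D=2^m$ shows that $\varepsilon$-prediction requires at least $n/(3\cdot2^m)\ge c\,T^{m/(m+s)}$ calls. $\square$
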